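# When Global Diagnostics Suffice for Extreme Value Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme value regression models are checked by transforming hold-out exceedances to a standard scale. Since local errors may cancel when these residuals are pooled, recent work inspects them separately on the bins of a covariate partition, and leaves open which partition is optimal. We study this question for generalised Pareto regression and find that the answer turns on the fitted shape parameter.

If the fitted shape is nowhere zero, and the parameter functions are continuous on a compact connected domain, then exact cancellation is impossible: uniform pooled residuals force the model to be correct at every covariate value. Errors of size $n^{-1/4}$ are then detectable from $n$ exceedances, in any dimension and with no partition. For exponential tails, both statements fail.

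For a constant fitted shape $\gamma$ and $s$-Hölder errors in dimension $d$, we show that the minimax detection rate is

$$
\min\left\{n^{-2s/(4s+d)},\; n^{-1/4}|\gamma|^{-1}+n^{-1/2}|\gamma|^{-d/(4s)}\right\},
$$

uniformly in $\gamma$ and without logarithmic factors. For fixed $\gamma$, the coarsest rate-optimal regular partition has a single bin if $\gamma\neq0$ and $d\ge4s$. Otherwise it has of order $n^{2d/(4s+d)}$ bins.

## 1 Introduction

In peaks-over-threshold regression, the excess of a response over a high threshold is given a generalised Pareto (GP) distribution whose scale and shape depend on covariates (Davison & Smith, 1990). The parameter functions may be linear, additive (Chavez-Demoulin & Davison, 2005) or represented by neural networks. The fitted model is used to extrapolate at individual covariate values, so it needs to be accurate locally as well as on average.

Mackay, Richards and Jonathan (2026) developed diagnostics for this purpose from the probability integral transform (PIT) of a hold-out sample. They distinguish *global* diagnostics, which pool all PIT values, from *regional* diagnostics, which pool them within the bins of a partition. The case for the latter is that a wrong conditional model can have exactly uniform pooled PIT values (Hamill, 2001; Zhao et al., 2021). Mackay et al. close by asking how an optimal partition should be defined and chosen. Behind this lie three questions: (i) when is a partition needed at all; (ii) how small an error can any diagnostic detect; and (iii) how many bins does it take to detect it?

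We answer these questions under the usual premise of a threshold analysis, that the conditional excesses are GP. The scale and shape functions are both unknown and nonparametric. For a fitted shape away from zero, the GP family turns out to be rigid: continuous local errors cannot cancel, and detection does not suffer from the curse of dimensionality. The global statistics used by Mackay et al. are then already minimax optimal for constant-shape models when $d\ge4s$. For exponential tails, by contrast, pooled residuals can be exactly uninformative, and in high dimension an optimal partition has more bins than observations. Fitted shapes are often small, so we also determine the whole transition between the two cases.

Section 2 fixes notation and reviews earlier results. Section 3 treats global diagnostics, and Section 4 gives the minimax rates and optimal partitions. Section 5 contains examples showing that the assumptions are needed, and Section 6 concludes. Proofs are collected in Appendix A.

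## 2 Existing diagnostics and theory

### 2.1 Residuals for threshold exceedance models

Write $\bar F(y;\sigma,\xi)=(1+\xi y/\sigma)_+^{-1/\xi}$, $y\ge0$, for the GP survivor function. Expressions of this kind are defined by continuity at shape zero. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a covariate and excess $(X,Y)$, where

$$
X\sim\mu,\qquad Y\mid X=x\sim\mathrm{GP}(\sigma(x),\xi(x)).
$$

The fitted functions $\hat\sigma,\hat\xi$ come from separate data and are treated as fixed. The exponential residual is

$$
Z=-\log\bar F\big(Y;\hat\sigma(X),\hat\xi(X)\big)\in[0,\infty].
$$

The pooled PIT is uniform exactly when $Z\sim\mathrm{Exp}(1)$.

We measure the error of the model by

$$
\theta=(a,b)=\big(\sigma/\hat\sigma-1,\ \xi-\hat\xi\big),\qquad \|\theta\|^2=\mathbb E|\theta(X)|^2 .
$$

This controls extrapolation. At exceedance probability $e^{-z}$, the logarithms of the true and fitted excess quantiles differ by at most $|\log(1+a)|+|b|z$.

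Let $\mathbb F_n$ be the empirical distribution function of the values $e^{-Z_i}$, and let $Z_{(1)}\ge\dots\ge Z_{(n)}$ be the ordered residuals. The Cramér–von Mises (CvM), right-tail Anderson–Darling (ADR) and exponential mean absolute deviation (EMAD) statistics considered by Mackay et al. are

$$
W_n^2=n\int_0^1(\mathbb F_n(u)-u)^2du,\qquad A_{R,n}^2=n\int_0^1\frac{(\mathbb F_n(u)-u)^2}{u}du,\qquad S_n=\frac1{\sqrt n}\sum_{k=1}^n\Big|Z_{(k)}-\sum_{j=k}^n\frac1j\Big|.
$$

### 2.2 Tests of conditional distributions

Zhao et al. (2021, Theorem 1) showed that pooled PIT values are uniform whenever the fitted model is the true distribution of $Y$ given some function of $X$. Calibration in the tail is studied by Allen et al. (2024). Delgado and Vainora (2022) give chi-squared tests on data-dependent partitions, and Peng, Li and Song (2026) test parametric models for a positive conditional tail index.

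For $s$-Hölder alternatives in dimension $d$, the classical minimax detection rate is

$$
\rho_n=n^{-2s/(4s+d)} .
$$

It is attained by binned quadratic statistics (Ingster, 1987; Arias-Castro et al., 2018), including in tests of calibration (Lee et al., 2023). In mean regression with known noise variance, the residual sum of squares attains $n^{-1/4}$ without smoothness (Baraud, 2002; see also Guerre & Lavergne, 2002). That argument is not available here, because the overdispersion caused by scale errors can be offset by an error in the shape.

### 2.3 Mixtures

The pooled residual has a mixture distribution, so our problem is related to identifiability of mixtures (Teicher, 1961) and to testing for neglected heterogeneity (Chesher, 1984). Chen (1995) linked the rate $n^{-1/4}$ to linear independence of first and second parameter derivatives. Ho and Nguyen (2015) showed how differential identities slow estimation in finite Gaussian and gamma mixtures.

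We draw on these ideas. Near shape zero, the GP family behaves like the Gaussian location–variance family, and (5) below is a relative of the gamma identity. Our mixtures, however, are infinite, the fitted shape may vary with $x$, and the mixing is driven by an observed covariate.

## 3 Global diagnostics

### 3.1 Outline

We first show that the pooled residual distribution identifies a correct model. We then construct a score that makes this quantitative, and use it to bound $\|\theta\|$ from global statistics. Throughout, $I\subset(-1,\infty)$ is a fixed compact interval containing zero, and $\gamma$ denotes a value of the fitted shape. Positive constants $c,C$ may change from line to line.

### 3.2 Rigidity of the pooled residual distribution

**Theorem 3.1.** *Suppose that $\log(\sigma/\hat\sigma)$, $\xi$ and $\hat\xi$ are bounded, that $\hat\xi$ has constant sign and is bounded away from zero, and that the support of $\xi(X)/\hat\xi(X)$ is an interval or a point. If $Z\sim\mathrm{Exp}(1)$, then $\sigma(X)=\hat\sigma(X)$ and $\xi(X)=\hat\xi(X)$ almost surely.*

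The assumptions hold in two common situations:

- The four functions are continuous, $X$ has compact connected support, and $\hat\xi$ has no zero. The conclusion then holds at every point of the support.
- Both shapes are constant, $\hat\xi\ne0$, and $\log(\sigma/\hat\sigma)$ is bounded. The covariate space is then arbitrary.

The proof rests on a gap. If $Z\sim\mathrm{Exp}(1)$, then $\xi/\hat\xi$ must equal one with positive probability, and it cannot take any other value near one. Hiding an error therefore requires a jump in the shape.

### 3.3 A residual score for local error

For $\gamma\in I$, define functions of $z\ge0$ by

$$
f_1=\frac{1-e^{-\gamma z}}{\gamma},\quad f_2=\int_0^zf_1,\quad f_3=\int_0^zf_1^2,\quad f_4=\tfrac12f_2^2-\int_0^zf_3,\quad f_5=\int_0^zf_4 .
$$

Their leading terms at zero are $z$, $z^2/2$, $z^3/3$, $z^4/24$ and $z^5/120$, so they are linearly independent for every $\gamma$. Let $w_\gamma$ be the unique element of their span with

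$$
\Big(\int_0^1w_\gamma f_j\,dz\Big)_{j=1}^5=\big(0,\,0,\,-\gamma,\,\tfrac12,\,0\big). \tag{1}
$$

Define the score and its sample mean by

$$
\varphi_\gamma(Z)=\int_0^1w_\gamma(z)\big\{e^z\mathbf 1(Z>z)-1\big\}dz,\qquad T_n=\frac1n\sum_{i=1}^n\varphi_{\hat\xi(X_i)}(Z_i).
$$

The Gram matrix of the $f_j$ is invertible and smooth in $\gamma$. Hence $w_\gamma$ is smooth in $\gamma$, and the score is uniformly bounded. The score has conditional mean zero wherever the model is correct.

**Proposition 3.2.** *There are $c,C>0$, depending only on $I$, such that whenever $\hat\xi(x)=\gamma\in I$ and $\theta(x)=(a,b)$,*

$$
\mathbb E[\varphi_\gamma(Z)\mid X=x]\ \ge\ c(\gamma^2a^2+b^2)-C(a^2+b^2)^2 .
$$

Thus, for $\gamma\neq0$, every sufficiently small error moves the mean score in the same direction. No regularity in $x$ is involved.

### 3.4 Error bounds from global statistics

Put $D_n=\int_0^1|\mathbb F_n(u)-u|\,du$. The next result bounds the error of a model that passes its global checks. It also allows the GP form to be approximate.

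**Theorem 3.3.** *Let $X$ have full support on a compact connected metric space, and let $\hat\xi$ be continuous with values in $I\setminus\{0\}$. Let $\Theta$ be a set of continuous error functions that is compact in the uniform norm. There is a constant $C$, depending only on $\mu$, $\hat\xi$ and $\Theta$, with the following property.*

*Suppose that $\theta\in\Theta$ and that, for each $x$, the survivor function of $Y\mid X=x$ is uniformly within $\eta\ge0$ of $\bar F(\cdot\,;\sigma(x),\xi(x))$. Then, for any $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$
\|\theta\|^2\le C\Big\{|T_n|+D_n+\eta+\sqrt{\log(4/\alpha)/n}\Big\}.
$$

*If $\hat\xi$ is constant, the term $|T_n|$ may be omitted.*

**Corollary 3.3.1.** *Take $\eta=0$. The level-$\alpha$ test based on $|T_n|+D_n$ has power at least $1-\alpha$ against all $\theta\in\Theta$ with $\|\theta\|\ge C_\alpha n^{-1/4}$. If $\hat\xi$ is constant, the same holds for each of the global EMAD, CvM and ADR tests.*

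The covariate space and the modulus of continuity affect the constant, but not the exponent.

## 4 Optimal rates and partitions

### 4.1 Outline

We now compare all possible diagnostics. Let $X$ have a density on $[0,1]^d$ that is bounded above and away from zero, and let $\hat\xi\equiv\gamma\in I$. The fitted scale is arbitrary, and the true shape may vary with $x$. For $s,L>0$, let

$$
\mathcal H=\{\theta=(a,b):\ \|\theta\|_{C^s}\le L,\ a\ge-\tfrac12\}.
$$

The Hölder norm bounds $|\theta|$, its derivatives up to order $\lceil s\rceil-1$, and the $(s-\lceil s\rceil+1)$-Hölder seminorms of the highest of these derivatives.

Fix $\alpha\in(0,1/2)$. A test *detects errors of size* $\varepsilon$ if it has level $\alpha$ at $\theta=0$ and power at least $1-\alpha$ at every $\theta\in\mathcal H$ with $\|\theta\|\ge\varepsilon$. Let $\varepsilon_n(\gamma)$ be the infimum of such $\varepsilon$ over all tests.

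### 4.2 The minimax rate

**Theorem 4.1.** *For all sufficiently large $n$, uniformly in $\gamma\in I$,*

$$
\varepsilon_n(\gamma)\asymp\min\left\{n^{-2s/(4s+d)},\ \ \frac{n^{-1/4}}{|\gamma|}+\frac{n^{-1/2}}{|\gamma|^{d/(4s)}}\right\}, \tag{2}
$$

*where the second entry is infinite at $\gamma=0$. The constants depend only on $d,s,L,I,\alpha$ and the bounds on the covariate density.*

The classical rate $\rho_n$ is therefore correct when $d\le4s$ or $\gamma=0$. For $d>4s$, every fixed non-zero shape gives the polynomially faster rate $n^{-1/4}$. The last term in (2) comes from sparse patches with scale error of order $|\gamma|$, which are just large enough to cancel. It produces a separate regime when $d>12s$.

The optimal tests are explicit. Fix small levels $0<\zeta_1<\zeta_2$, as specified in Appendix A.4, and let

$$
\psi(Z)=\big(\mathbf 1(Z>\zeta_l)-e^{-\zeta_l}\big)_{l=1,2}.
$$

For the partition into $2^{jd}$ equal cubes, put

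$$
U_j=\frac{2^{jd}}{n(n-1)}\sum_{i\ne i'}\mathbf 1(X_i,X_{i'}\text{ share a bin})\,\psi(Z_i)^\top\psi(Z_{i'}). \tag{3}
$$

This is a quadratic statistic of Ingster's type, and it attains $\rho_n$ when $2^{-js}\asymp\rho_n$. For $d>4s$, the second entry of (2) is attained by

$$
V=T_n+C_V\sum_{j=1}^{j_0}2^{-2js}U_j,\qquad 2^{-j_0s}\asymp|\gamma|, \tag{4}
$$

with $C_V$ a large constant. The number of bins in (4) does not grow with $n$ when $\gamma$ is fixed.

### 4.3 The optimal partition

A regional diagnostic uses each observation only through its residual and its bin label. For $B=2^{jd}$, let $\varepsilon_n(\gamma,B)$ be defined like $\varepsilon_n(\gamma)$, but over tests that use only this information for the partition into $B$ equal cubes. This covers any decision drawn from standardised tail plots, normalised residual plots or regional p-values on that partition.

Refining the partition cannot increase $\varepsilon_n(\gamma,B)$. We therefore call the number of bins *optimal* if it is of the smallest order for which $\varepsilon_n(\gamma,B)\asymp\varepsilon_n(\gamma)$.

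**Theorem 4.2.** *Let $X$ be uniform on $[0,1]^d$, and fix $\gamma\in I$.*

*(a) If $\gamma\ne0$, then $\varepsilon_n(\gamma,B)\asymp\min\{n^{-1/4},\,B^{-s/d}+\rho_n\}$, uniformly in $B$.*

*(b) If $\gamma=0$, then for each $\delta>0$, $\varepsilon_n(0,B)\asymp B^{-s/d}+\rho_n$, uniformly in $B\ge n^\delta$. In particular, pooled residuals attain no polynomial rate.*

*The optimal number of bins is therefore as follows.*

| | $d<4s$ | $d\ge4s$ |
|---|---|---|
| $\gamma\neq0$ | $n^{2d/(4s+d)}$ | $1$ |
| $\gamma=0$ | $n^{2d/(4s+d)}$ | $n^{2d/(4s+d)}$ |

When $\gamma=0$ and $d>4s$, most bins of the optimal partition are empty. Requiring even one exceedance per bin on average restricts every regional diagnostic on these grids to the slower rate $n^{-s/d}$.

## 5 Examples

### 5.1 A jump in the shape, or a zero of the fitted shape

For $\gamma>-1$, differentiate $v\bar F(y;v^{-\gamma},\gamma)=(v^{-\gamma}+\gamma y)_+^{-1/\gamma}$ in $v$ and integrate over $[1/2,1]$. This gives

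$$
\bar F(y;1,\gamma)=\tfrac12\bar F(y;2^\gamma,\gamma)+\int_{1/2}^1\bar F\Big(y;\frac{v^{-\gamma}}{1+\gamma},\frac{\gamma}{1+\gamma}\Big)dv. \tag{5}
$$

Let $X$ be uniform on $[-1,1]\times[1/2,1]$, with $\hat\sigma=1$ and $\hat\xi=\gamma\neq0$. Take the true parameters to be

$$
(\sigma,\xi)=(2^\gamma,\gamma)\ \text{ for }x_1<0,\qquad (\sigma,\xi)=\Big(\frac{x_2^{-\gamma}}{1+\gamma},\frac{\gamma}{1+\gamma}\Big)\ \text{ for }x_1\ge0 .
$$

By (5), $Z\sim\mathrm{Exp}(1)$. So the support condition in Theorem 3.1 cannot be dropped.

Now replace $\gamma$ by $|x_1|$ throughout. All the parameter functions become Lipschitz, and (5) still applies conditionally on $|X_1|$. So rigidity can fail even when $\hat\xi$ vanishes only on a null set.

### 5.2 Exponential tails

The multivariate example of Mackay et al. uses $\hat\xi\equiv0$. For such models their concern about global diagnostics is fully justified, even within the GP family.

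**Proposition 5.1.** *Let $X$ be uniform on $[0,1]$, $\hat\sigma=1$, $\hat\xi=0$ and $0<\eta<1$. There are continuous functions $\sigma:[0,1]\to[1-\eta,1+\eta]$ and $\xi:[0,1]\to[-\eta,0]$, with $\xi<0$ almost everywhere, for which $Z\sim\mathrm{Exp}(1)$.*

Here almost every conditional distribution has a finite upper end point, yet the exponential model has exactly uniform pooled PIT values.

### 5.3 The transition in high dimension

For Lipschitz errors and $d=16$, Theorem 4.1 gives three regimes.

| Fitted shape | Minimax rate |
|---|---|
| $\lvert\gamma\rvert\le n^{-1/10}$ | $n^{-1/10}$ |
| $n^{-1/10}\le\lvert\gamma\rvert\le n^{-1/12}$ | $n^{-1/2}\gamma^{-4}$ |
| $\lvert\gamma\rvert\ge n^{-1/12}$ | $n^{-1/4}/\lvert\gamma\rvert$ |

Detecting an error of size $\varepsilon$ thus takes of order $\varepsilon^{-10}$ exceedances for an exponential model, and $\varepsilon^{-4}$ for any fixed non-zero shape.

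## 6 Conclusions

For GP regression, the need for a covariate partition depends on the fitted shape. Away from zero, continuous errors cannot cancel under pooling, and a partition improves the detection rate only when $d<4s$. At zero a partition is indispensable, and in high dimension the optimal one is too fine for bin-by-bin plots. Regional plots remain useful in either case for locating an error.

These are results about rates. The constant in Theorem 3.3 comes from a compactness argument and may be large, and we have not tuned the score for practical sample sizes. The tests in Section 4 use knowledge of $s$ and $L$, and Theorem 4.2 concerns regular grids. Like Mackay et al., we assess the excess distribution for a given threshold, using an independent hold-out sample. Checking the threshold exceedance probability, and the corresponding theory for block maxima, remain to be studied.

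## Appendix A Proofs

### A.1 Proof of Theorem 3.1

**Lemma 1.** *Let $\delta>0$, let $E$ be an event, and let $\kappa$ and $M(z)$, $0\le z\le\infty$, be random variables. Suppose that, on $E$, $c\le M(z)\le C$ and $|M(z)-M(\infty)|\le Ce^{-\delta z}$. If*

$$
\mathbb E[M(z)e^{-\kappa z};E]=1+O(e^{-\delta z}),\qquad z\to\infty,
$$

*then $\kappa\in\{0\}\cup[\delta,\infty)$ almost surely on $E$, and $\Pr(\kappa=0,E)>0$.*

*Proof.* Any mass on $\kappa<0$ would make the expectation diverge. Dominated convergence then gives $\mathbb E[M(\infty);\kappa=0,E]=1$. Subtracting the contribution of $\kappa=0$ shows that $\mathbb E[e^{(\delta-\kappa)z};\kappa>0,E]$ stays bounded. This excludes mass on $(0,\delta)$. ∎

*Proof of the theorem.* Choose $\delta\in(0,1)$ with $|\hat\xi|\ge\delta$, and put $r=\hat\sigma\xi/(\sigma\hat\xi)$. Where $\xi\ne0$,

$$
\Pr(Z>z\mid X)=\{1+r(e^{\hat\xi z}-1)\}_+^{-1/\xi}. \tag{6}
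$$

**Positive fitted shape.** On $E=\{\xi\ge\hat\xi/(1+\delta)\}$, both $r$ and $\xi$ are bounded above and away from zero, and

$$
e^z\Pr(Z>z\mid X)=M(z)e^{-\kappa z},\qquad \kappa=\hat\xi/\xi-1,\quad M(z)=\{r+(1-r)e^{-\hat\xi z}\}^{-1/\xi}.
$$

The GP survivor function increases with the shape. Off $E$, comparison with shape $\hat\xi/(1+\delta)$ therefore gives $e^z\Pr(Z>z\mid X)\le Ce^{-\delta z}$. By Lemma 1, $\xi/\hat\xi$ has an atom at one and no mass in $(1/(1+\delta),1)\cup(1,\infty)$. Its support is connected, so $\xi=\hat\xi$ almost surely.

We now have $\mathbb EM(z)=1$ for $z\ge0$. Write this as $G_+(z)+G_-(z)=1$, splitting according to $r>1$ or $r\le1$. The function $G_-$ is holomorphic on the whole strip $|\operatorname{Im}z|<\pi/(2\sup\hat\xi)$, because there the base of the power has real part at least $r\ge c$. By the binomial series,

$$
G_+(z)=\mathbb E\Big[r^{-1/\xi}\sum_{k\ge0}\binom{1/\xi+k-1}{k}(1-1/r)^ke^{-k\xi z};\ r>1\Big].
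$$

This is the Laplace transform of a finite positive measure on $[0,\infty)$.

Suppose that $\Pr(r>1)>0$. The series then diverges for sufficiently negative $z$, so its abscissa of convergence is finite. Landau's theorem states that the Laplace transform of a positive measure is singular at a finite abscissa of convergence (Widder, 1941, Chapter II, §5). But $1-G_-$ continues $G_+$ through every real point, a contradiction.

Hence $r\le1$ almost surely. For $z>0$ this gives $M(z)\ge1$, with equality only if $r=1$. So $r=1$ almost surely.

**Negative fitted shape.** Since $Z<\infty$ almost surely, the true upper end point is at most the fitted one. This means that $\xi<0$ and $r\ge1$. In particular, $|\xi|\ge|\hat\xi|\sigma/\hat\sigma\ge c$. The function

$$
t\mapsto\mathbb E\{1+r(e^{|\hat\xi|t}-1)\}^{1/|\xi|}
$$

is holomorphic near every $t\ge0$. By (6), it equals $e^t$ for small $t\le0$, and hence for all $t\ge0$. That is,

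$$
\mathbb E[M(t)e^{-\kappa t}]=1,\qquad\kappa=1-\hat\xi/\xi,\quad M(t)=\{r+(1-r)e^{-|\hat\xi|t}\}^{1/|\xi|}.
$$

By Lemma 1, one is again an isolated point of the support of $\xi/\hat\xi$, so $\xi=\hat\xi$ almost surely. Finally, for $t>0$ we have $M(t)\ge1$, with equality only if $r=1$. So $r=1$ almost surely. ∎

### A.2 Proof of Proposition 3.2

Fix $x$, and write $R_\theta(z)=e^z\Pr(Z>z\mid X=x)$. We may take $\hat\sigma=1$. In $-\log\bar F(y;\sigma,\xi)=\int_0^y(\sigma+\xi v)^{-1}dv$, substitute $v=(e^{\gamma t}-1)/\gamma$. This gives

$$
R_\theta(z)=\exp\int_0^z\frac{u(t)}{1+u(t)}\,dt,\qquad u=af_1'+bf_1, \tag{7}
$$

provided that $1+u>0$ on $[0,z]$. Using $f_1'=1-\gamma f_1$, we obtain $R_\theta=1+af_1+bf_2+R_\theta^{(2)}+O(|\theta|^3)$, where

$$
R^{(2)}_\theta=a^2\big\{\tfrac12(1+\gamma)f_1^2-f_1\big\}+ab\,(f_1f_2-f_1^2)+b^2\big(\tfrac12f_2^2-f_3\big). \tag{8}
$$

The following identities hold at $z=0$ and are verified in turn by differentiation:

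$$
f_1^2=2f_2-2\gamma f_3,\qquad f_1f_2=\tfrac32f_3-\gamma f_4,\qquad\tfrac12f_2^2=3f_4+2\gamma f_5. \tag{9}
$$

By (1), the integrals of these three functions against $w_\gamma$ are $2\gamma^2$, $-2\gamma$ and $3/2$.

The conditional mean of the score is $m(\theta)=\int_0^1w_\gamma(R_\theta-1)$. It is jointly smooth in $(\theta,\gamma)$ for $|\theta|\le c$ and $\gamma\in I$. Its linear term vanishes, and its quadratic term is

$$
Q=(1+\gamma)(b-\gamma a)^2+\tfrac12b^2\ \ge\ c(\gamma^2a^2+b^2).
$$

At $\gamma=b=0$ we have $R_\theta=\exp\{az/(1+a)\}$, whose $a^3$ coefficient lies in the span of $z,z^2,z^3$. By (1), $w_0$ is orthogonal to this span. So the $a^3$ coefficient of $m$ is $O(|\gamma|)$. Every other cubic term contains $b$. Therefore

$$
|m-Q|\le C|\theta|^2Q^{1/2}+C|\theta|^4\le\tfrac12Q+C|\theta|^4
$$

for $|\theta|\le c$. For larger $\theta$, the proposition follows from boundedness of the score on increasing $C$. ∎

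### A.3 Proof of Theorem 3.3 and Corollary 3.3.1

Under the exact GP model, put

$$
T(\theta)=\mathbb ET_n,\qquad D(\theta)=\int_0^\infty|\Pr(Z>z)-e^{-z}|e^{-z}dz .
$$

Since $|\hat\xi|$ is bounded away from zero, Proposition 3.2 gives $c_0>0$ such that $\|\theta\|^2\le CT(\theta)$ whenever $\sup|\theta|\le c_0$.

On the compact set $\{\theta\in\Theta:\sup|\theta|\ge c_0\}$, the function $D$ is continuous by dominated convergence, and positive by Theorem 3.1. It is therefore bounded below there. Hence

$$
\|\theta\|^2\le C\{|T(\theta)|+D(\theta)\},\qquad\theta\in\Theta .
$$

Replacing the GP distributions by the true ones changes $T$ and $D$ by at most $C\eta$. Hoeffding's inequality for $T_n$ and the Dvoretzky–Kiefer–Wolfowitz inequality for $\mathbb F_n$ now give the bound in the theorem. If $\hat\xi$ is constant, the definition of the score gives $|T_n|\le CD_n$.

For the corollary, we first show that

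$$
\sqrt nD_n\le W_n\le A_{R,n},\qquad\sqrt nD_n\le S_n+5. \tag{10}
$$

The first pair of inequalities follows from Cauchy–Schwarz and $1/u\ge1$.

For the last, let $d_1$ be the Wasserstein-1 distance. Let $P_n$ be the empirical law of the residuals, and $P_n^\circ$ the uniform law on the expected exponential order statistics. Then $S_n=\sqrt n\,d_1(P_n,P_n^\circ)$ and $D_n\le d_1(P_n,\mathrm{Exp}(1))$. Under the null, $\operatorname{Var}Z_{(k)}\le2/k$ gives $\mathbb ES_n\le2\sqrt2$, and

$$
\sqrt n\,\mathbb Ed_1(P_n,\mathrm{Exp}(1))\le\int_0^\infty e^{-z/2}dz=2 .
$$

So the deterministic distance $d_1(P_n^\circ,\mathrm{Exp}(1))$ is at most $5/\sqrt n$, which proves (10).

The statistics $\sqrt n(|T_n|+D_n)$, $S_n$, $W_n^2$ and $A_{R,n}^2$ have bounded null means, and hence bounded critical values. By the theorem and (10), each exceeds its critical value with probability at least $1-\alpha$ once $\|\theta\|^2\ge C_\alpha^2n^{-1/2}$, with $\hat\xi$ constant for the last three. ∎

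### A.4 Preliminaries for results in Section 4

Choose $\zeta_2>0$ so small that $1+u\ge1/4$ on $[0,\zeta_2]$ whenever $a\ge-1/2$, $|\theta|\le L$ and $\gamma\in I$. Let $\zeta_1=\zeta_2/2$.

**Lemma 2 (Regional statistics).** *Let $\theta\in\mathcal H$ and $m_j=\mathbb EU_j$. Then $m_j\ge0$, with equality under the null, and*

$$
\operatorname{Var}U_j\le C(m_j/n+2^{jd}/n^2).
$$

*Moreover, there is $C_1>L$ such that, with $\tau_j=C_12^{-js}$,*

$$
\int_{|\theta|>\tau_j}|\theta|^2d\mu\le Cm_j\qquad(j\ge0).
$$

*Proof.* By (7), $g(x)=\mathbb E[\psi(Z)\mid X=x]=G(\theta(x),\gamma)$ for a smooth map $G$. So $\|g\|_{C^s}\le C$.

If $G(\theta,\gamma)=0$, Rolle's theorem gives two zeros of $u$. Since $f_1/f_1'$ is strictly increasing, this forces $\theta=0$. The same argument, applied to $af_1+bf_2$, shows that the derivative of $G$ at $\theta=0$ is invertible. By compactness, $|g|\ge c|\theta|$.

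Let $g_{\mathcal B}$ be the $\mu$-average of $g$ over a bin $\mathcal B$. Then

$$
m_j=2^{jd}\sum_{\mathcal B}\mu(\mathcal B)^2|g_{\mathcal B}|^2\asymp\sum_{\mathcal B}\mu(\mathcal B)|g_{\mathcal B}|^2 .
$$

The kernel of the U-statistic (3) has second moment at most $C2^{jd}$. Its first projection has second moment at most $C2^{2jd}\sum\mu(\mathcal B)^3|g_{\mathcal B}|^2\le Cm_j$. This gives the variance bound.

By equivalence of norms on polynomials, there is $k=k(d,s)$ with the following property. If $P$ is an $\mathbb R^2$-valued polynomial of degree less than $s$ on a cube, its oscillation on any subcube of relative side $2^{-k}$ is at most $\frac12\sup|P|$. Taking $C_1\ge2^{ks}L$ makes the last claim trivial for $j<k$.

For $j\ge k$, let $\mathcal Q$ be a dyadic cube of side $2^{k-j}$. On $\mathcal Q$, the function $g$ is within $C2^{-js}$ of a Taylor polynomial $P$. On a bin $\mathcal B\subset\mathcal Q$ whose closure contains a maximiser of $|P|$,

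$$
|g_{\mathcal B}|\ge\tfrac12\sup_{\mathcal Q}|g|-C2^{-js}.
$$

If $\mathcal Q$ meets $\{|\theta|>\tau_j\}$ and $C_1$ is large, the right side is at least $\frac14\sup_{\mathcal Q}|g|$. Then $\int_{\mathcal Q}|\theta|^2d\mu\le C\mu(\mathcal B)|g_{\mathcal B}|^2$. Summing over these cubes completes the proof. ∎

The lower bounds use small bumps of error whose effects nearly cancel. Put $\bar z=3\log n$. For a value $\theta\in\mathbb R^2$, condition both its residual distribution and $\mathrm{Exp}(1)$ on $Z\le\bar z$, and let $1+\Delta_\theta$ be their density ratio. Let $\|\cdot\|_*$ be the $L^2$ norm under the conditioned exponential distribution.

A *profile of amplitude* $t$ is a smooth map $\Phi:\mathbb R^d\to\mathbb R^2$, supported in $(0,1)^d$, such that:

- its derivatives of orders $0,\dots,\lceil s\rceil$ are bounded by $Ct$, and $\int|\Phi|^2\ge ct^2$;
- each of its values $\theta$ satisfies $\|\Delta_\theta\|_*\le Ct$ and $\Pr_\theta(Z>\bar z)\le n^{-2}$.

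Its *bias* is $\beta=\|\int\Delta_{\Phi(x)}dx\|_*$.

Two consequences will be used repeatedly. First, if $h=C_2t^{1/s}\le1$ with $C_2\ge1$ large, any sum of disjointly supported copies $\Phi((x-x_i)/h)$ belongs to $\mathcal H$, since its Hölder norm is at most $Cth^{-s}$. Second, conditioning each distribution of $Z\mid X=x$ on $Z\le\bar z$ changes the law of the sample by at most $1/n$ in total variation.

**Lemma 3 (Profiles).** *Fix $\delta>0$. There is $c_*>0$ such that, for large $n$, all $\gamma\in I$ and all $t\in[n^{-1},n^{-\delta}]$:*

*(a) there is a profile with $\beta\le C(\gamma^2t^2+t^4+n^{-1})$;*

*(b) if $|\gamma|\le c_*t$, there is a profile with $\beta\le Cn^{-1}$.*

*Proof.* Before conditioning, the density ratio is

$$
\ell_\theta=R_\theta-R_\theta'=R_\theta/(1+u).
$$

In each construction below, $\bar z\sup_{[0,\bar z]}|u|\to0$. The hazard $1/(1+u)$ is then at least $2/3$, so $\Pr_\theta(Z>\bar z)\le n^{-2}$. Also $\Delta_\theta=\ell_\theta-1+O(n^{-2})$ uniformly on $[0,\bar z]$. It therefore suffices to bound $\ell_\theta-1$.

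Put $\gamma_1=\min(\delta/4,1/10)$. Let $\chi_0\ne0$ be smooth, supported in $(0,1)^d$, and odd under $x_1\mapsto1-x_1$.

**Part (a), $|\gamma|\ge\gamma_1$.** For $\theta=v(1,\gamma)$ we have $u\equiv v$, so $\ell_\theta=(1+v)^{-1}e^{zv/(1+v)}$. Take $\Phi=t\chi_0\cdot(1,\gamma)$. The linear term integrates to zero, so $\beta\le Ct^2\le C\gamma^2t^2$.

**Part (a), $|\gamma|<\gamma_1$.** Here $f_1$ and $f_1'$ are at most $(1+z)e^{\gamma_1z}$, and $te^{\gamma_1\bar z}\le n^{-\delta/4}$. So for $|\theta|\le Ct$ and $z\le\bar z$, the derivatives of $\ell_\theta$ in $\theta$ of order $k\le4$ are bounded by $C(1+z)^{2k}e^{k\gamma_1z}$. These bounds are square integrable against $e^{-z}$. In particular, $\|\ell_\theta-1\|_*\le Ct$.

Consider the curve

$$
\theta(v)=\big(v+v^2,\ \tfrac23\gamma v-(1-\tfrac13\gamma)v^2\big).
$$

By (8) and (9), the coefficient of $v^2$ in $R_{\theta(v)}$ is

$$
f_1-(1-\tfrac13\gamma)f_2+R^{(2)}_{(1,\,2\gamma/3)}=\tfrac19\gamma^2(2f_2^2-f_3-6f_4).
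$$

So the coefficient of $v^2$ in $\ell_{\theta(v)}$ has norm at most $C\gamma^2$. Take $\Phi=\theta(t\chi_0)$. The terms in $v$ and $v^3$ integrate to zero, and the fourth-order remainder has norm at most $Ct^4$.

**Part (b).** We match moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). The bounds for $|\gamma|<\gamma_1$ still apply. Rescale by

$$
a=t\tilde a,\qquad b=t^2\tilde b,\qquad\gamma=t\tilde\gamma,\qquad\tilde z=tz .
$$

Then (7) becomes

$$
R=\exp\int_0^{\tilde z}\frac{\tilde u(v)}{1+t\tilde u(v)}dv,\qquad\tilde u(v)=\tilde ae^{-\tilde\gamma v}+\tilde b\,\frac{1-e^{-\tilde\gamma v}}{\tilde\gamma}.
$$

For bounded $(\tilde a,\tilde b,\tilde\gamma)$ and small $t$, this is holomorphic and uniformly bounded on $|\tilde z|\le1$. At $t=\tilde\gamma=0$ it equals $\exp(\tilde a\tilde z+\tilde b\tilde z^2/2)$.

Fix an integer $K>1/\delta$. Let $\Psi(\tilde a,\tilde b;t,\tilde\gamma)\in\mathbb R^K$ collect the Taylor coefficients of $R$ in $\tilde z$ of orders $1,\dots,K$. It is continuous, and it vanishes at $\tilde a=\tilde b=0$. The coordinates of $\Psi(\lambda,-1;0,0)$ are $\mathrm{He}_k(\lambda)/k!$, where $\mathrm{He}_k$ are the Hermite polynomials.

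Let $\lambda_0,\dots,\lambda_K$ be the Gauss–Hermite nodes for the standard normal distribution. The points $\Psi(\lambda_i,-1;0,0)$ are affinely independent, because $\mathrm{He}_0,\dots,\mathrm{He}_K$ span the polynomials of degree at most $K$. Their average with the positive quadrature weights is zero. So they form a simplex with the origin in its interior.

Choose a smooth $\chi$, supported in $(0,1)^d$ with values in $[0,1]$, that equals one outside a subset of the cube of sufficiently small volume. For $t,|\tilde\gamma|\le c_*$, the points

$$
\Psi_i=\int\Psi(\lambda_i\chi(x),-\chi(x);t,\tilde\gamma)\,dx
$$

are close to the vertices of that simplex. Hence $\sum_i\omega_i\Psi_i=0$ for some weights $\omega_i\in[c,1]$.

Place $K+1$ disjoint cubes of sides $\omega_i^{1/d}/(K+1)$ in the unit cube. On the $i$th, let $\Phi$ be a rescaled copy of $(t\lambda_i\chi,-t^2\chi)$. Then $\int(R_{\Phi(x)}-1)dx$ vanishes to order $K+1$ at $\tilde z=0$. By Cauchy's estimates,

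$$
\sup_{z\le\bar z}\Big|\int(\ell_{\Phi(x)}(z)-1)\,dx\Big|\le C(t\bar z)^K\le C/n.\qquad∎
$$

**Lemma 4 (Random bumps).** *Suppose that a profile has amplitude $t\le n^{-\delta}$, and that $n\beta^2\le C$ and $nt^{2+d/s}\le C$. Then, for large $n$,*

$$
\varepsilon_n(\gamma)\ge c\min\{t,\ n^{-1/2}t^{-d/(4s)}\}.
$$

*Proof.* Let $h=C_2t^{1/s}$ and $p=c_0\min\{1,(nt^{2+d/(2s)})^{-1}\}$, with $c_0$ small. Take a Poisson process on $\mathbb R^d$ of intensity $ph^{-d}$, and delete every point that has another within sup-distance $h$. The remaining points $x_i$ have intensity $p'h^{-d}$, where $p'=pe^{-2^dp}\asymp p$. Set

$$
\theta(x)=\sum_i\Phi((x-x_i)/h).
$$

The summands have disjoint supports, so $\theta\in\mathcal H$. By Campbell's formula, at every $x$,

$$
\mathbb E|\theta(x)|^2=p'\int|\Phi|^2,\qquad\mathbb E\Delta_{\theta(x)}=p'\int\Delta_\Phi. \tag{11}
$$

Cover $[0,1]^d$ by $O(h^{-d})$ grid cells of side $h$, coloured by their indices modulo five. The value $\theta(x)$ depends only on the Poisson points in $x+[-2h,h]^d$. So the restrictions of $\theta$ to cells of one colour are independent. Each is non-zero with probability at most $Cp$.

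It follows that $\|\theta\|^2$ has mean at least $cpt^2$ and variance at most $Cpt^4h^d$. Since $h^d/p\le Ct^{d/(2s)}/c_0\to0$, we have $\|\theta\|^2\ge cpt^2$ with probability tending to one.

Now pass to the conditioned distributions, under which $(X,Z)$ determines $(X,Y)$. Let $\theta'$ be an independent copy of $\theta$. The chi-squared divergence of the mixture over $\theta$ from the null satisfies

$$
1+\chi^2=\mathbb E(1+H)^n\le\mathbb Ee^{nH},\qquad H=\int\langle\Delta_{\theta(x)},\Delta_{\theta'(x)}\rangle_*\,d\mu(x).
$$

By (11), $\mathbb EH=p'^2\beta^2$. The contribution of one cell to $H$ is at most $Ct^2h^d\le C/n$ in modulus, and is non-zero with probability at most $Cp^2$.

Centre these contributions. Apply Hölder's inequality across the $5^d$ colours, independence within each colour, and $e^y\le1+y+Cy^2$ for bounded $y$. This gives

$$
\log(1+\chi^2)\le np^2\beta^2+Cn^2p^2t^4h^d\le Cc_0^2 .
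$$

Restrict the prior to $\|\theta\|^2\ge cpt^2$ and undo the conditioning. The total variation distance from the null is then at most $Cc_0+o(1)$, which is less than $1-2\alpha$ for small $c_0$. Hence $\varepsilon_n(\gamma)^2\ge cpt^2$, as required. ∎

### A.5 Proof of Theorem 4.1

Write $\rho_n'=n^{-1/4}|\gamma|^{-1}$ and $\rho_n''=n^{-1/2}|\gamma|^{-d/(4s)}$.

**Upper bound.** Lemma 2 gives $\|\theta\|^2\le\tau_j^2+Cm_j$. By Chebyshev's inequality, the test that rejects when $U_j>C2^{jd/2}/n$ therefore detects errors of size

$$
C\big(2^{-js}+2^{jd/4}n^{-1/2}\big). \tag{12}
$$

Taking $2^{-js}\asymp\rho_n$ gives $\varepsilon_n(\gamma)\le C\rho_n$. This suffices if $\gamma=0$. It also suffices if $d\le4s$, since then $\rho_n\le n^{-1/4}\le C\rho_n'$.

Let $d>4s$ and $\gamma\neq0$. Let $j_0$ be the least $j$ with $\tau_j\le c_1|\gamma|$, where $c_1$ is small. Splitting according to the size of $|\theta|$ and using Lemma 2,

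$$
\int|\theta|^4d\mu\le c_1^2\gamma^2\|\theta\|^2+C\sum_{j=1}^{j_0}\tau_{j-1}^2m_j .
$$

Proposition 3.2 gives $\mathbb ET_n\ge c\gamma^2\|\theta\|^2-C\int|\theta|^4d\mu$. For $c_1$ small and $C_V$ large, the statistic (4) thus satisfies

$$
\mathbb EV\ge c\gamma^2\|\theta\|^2+\sum_{j=1}^{j_0}2^{-2js}m_j .
$$

Since $d>4s$, we have $\sum_{j\le j_0}2^{-2js+jd/2}\le C|\gamma|^{2-d/(2s)}$. Put

$$
v_n=n^{-1/2}+n^{-1}|\gamma|^{2-d/(2s)}.
$$

The variance bound of Lemma 2 and Cauchy–Schwarz give

$$
\operatorname{sd}(V)\le Cv_n+C(\mathbb EV/n)^{1/2}.
$$

Under the null, $\mathbb EV=0$. So the test that rejects when $V>Cv_n$ has level $\alpha$. It has power at least $1-\alpha$ once $\gamma^2\|\theta\|^2$ exceeds a large multiple of $v_n$, that is, once $\|\theta\|\ge C(\rho_n'+\rho_n'')$.

**Lower bound.** Use Lemma 3 with $\delta=s/(4s+2d)$. If $t\le\rho_n$, then $nt^{2+d/s}\le1$ and the minimum in Lemma 4 equals $t$.

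If $|\gamma|\le c_*\rho_n$, Lemmas 3(b) and 4 with $t=\rho_n$ give $\varepsilon_n(\gamma)\ge c\rho_n$.

Suppose instead that $|\gamma|>c_*\rho_n$. Take $t=\min(\rho_n,\rho_n')$, so that $t\le|\gamma|/c_*$. Lemma 3(a) gives $\beta\le C(\gamma^2t^2+n^{-1})\le Cn^{-1/2}$. Hence

$$
\varepsilon_n(\gamma)\ge c\min(\rho_n,\rho_n').
$$

This completes the proof unless $\rho_n''>\rho_n'$, or equivalently $n|\gamma|^{d/s-4}<1$. In that case take $t=|\gamma|/c_*>\rho_n$. Then $nt^{2+d/s}\le C\gamma^6\le C$, so $t\le Cn^{-2\delta}$. Lemmas 3(b) and 4 give

$$
\varepsilon_n(\gamma)\ge c\min(t,\rho_n'')\ge c\min(\rho_n,\rho_n'').\qquad∎
$$

### A.6 Proof of Theorem 4.2

**Upper bounds.** The bin labels at level $j$ determine $U_{j'}$ for every $j'\le j$. Optimising (12) over $j'\le j$ gives

$$
\varepsilon_n(\gamma,B)\le C(B^{-s/d}+\rho_n).
$$

The class $\mathcal H$ is compact in the uniform norm. So for $\gamma\ne0$, Corollary 3.3.1 also gives $\varepsilon_n(\gamma,B)\le\varepsilon_n(\gamma,1)\le Cn^{-1/4}$.

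**Lower bounds.** Since $\varepsilon_n(\gamma,B)\ge\varepsilon_n(\gamma)$, Theorem 4.1 settles the case $B^{-s/d}\le\rho_n$.

Otherwise, take a dyadic $h\le B^{-1/d}$ and a profile of amplitude $t=(h/C_2)^s$. Place one rescaled copy in every dyadic cube of side $h$. The resulting $\theta$ lies in $\mathcal H$ and has $\|\theta\|\ge ct$.

Because $X$ is uniform, the bin label is independent of the residual. After conditioning, the residual has density ratio $1+\int\Delta_\Phi$. The chi-squared divergence of the labelled sample from the null is therefore $(1+\beta^2)^n-1$.

For (a), choose the largest such $h$ with $t\le c_0n^{-1/4}$. Then $t\asymp\min(B^{-s/d},n^{-1/4})$, and Lemma 3(a) gives $n\beta^2\le Cc_0^4+o(1)$.

For (b), choose $h=B^{-1/d}$, so that $t\le n^{-\delta s/d}$. Lemma 3(b) gives $n\beta^2=o(1)$.

In both cases the total variation distance is less than $1-2\alpha$, for small $c_0$ and large $n$. So $\varepsilon_n(\gamma,B)\ge ct$. The remaining assertions follow because $\varepsilon_n(\gamma,B)$ is non-increasing in $B$ and $\delta$ is arbitrary. ∎

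### A.7 Proof of Proposition 5.1

Fix $\nu>1/\eta$ and put $\nu_j=\nu+j$. Let $Y\sim\mathrm{Exp}(1)$. Let $\Gamma_0-Y$ be gamma with shape $\nu$ and unit scale, and let the increments $\Gamma_{j+1}-\Gamma_j$ be $\mathrm{Exp}(1)$, all independently.

By the beta–gamma relations, $Y/\Gamma_j\sim\mathrm{Beta}(1,\nu_j)$ independently of $(\Gamma_i)_{i\ge j}$. Likewise $\Gamma_j/\Gamma_{j+1}\sim\mathrm{Beta}(\nu_{j+1},1)$ independently of $(\Gamma_i)_{i>j}$. The latter law is unchanged by upper truncation and rescaling. Hence:

1. Given $(\Gamma_i)_{i\ge j}$, we have $Y\sim\mathrm{GP}(\Gamma_j/\nu_j,-1/\nu_j)$.
2. Given $(\Gamma_i)_{i>j}$ and the event $\Gamma_j<y_0$, where $y_0\le\Gamma_{j+1}$, we have $Y\sim\mathrm{GP}(y_0/\nu_{j+1},-1/\nu_{j+1})$.

The intervals

$$
\mathcal I_j=[(1-\eta)(\nu_j+1),\ (1+\eta)(\nu_j-1)]
$$

have non-empty interiors and increasing end points. Let $J$ be the last $j$ with $\Gamma_j\notin\mathcal I_j$, or zero if there is none. It is finite by the strong law of large numbers. Define

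$$
(\Sigma,\Xi)=\begin{cases}(\Gamma_J/\nu_J,\ -1/\nu_J),&\Gamma_J\ge(1-\eta)\nu_{J+1},\\(1-\eta,\ -1/\nu_{J+1}),&\text{otherwise.}\end{cases}
$$

The event $\{J=j\}$ is determined by $(\Gamma_i)_{i\ge j}$. Its intersection with the second case is the event that $\Gamma_i\in\mathcal I_i$ for all $i>j$ and $\Gamma_j<(1-\eta)\nu_{j+1}$. Facts 1 and 2 therefore give $Y\mid(\Sigma,\Xi)\sim\mathrm{GP}(\Sigma,\Xi)$.

Since $\Gamma_J<\Gamma_{J+1}\le(1+\eta)\nu_J$, the pair $(\Sigma,\Xi)$ lies in

$$
\mathcal K=\{(\sigma,\xi):-\eta\le\xi\le0,\ (1-\eta)(1-\xi)\le\sigma\le1+\eta\}\ \cup\ \Big(\{1-\eta\}\times\big[-\tfrac{\eta}{1+\eta},0\big]\Big).
$$

This is a quadrilateral with a segment attached at a corner, so it is a continuous image of $[0,1]$.

For large $N$, the interval $\mathcal I_N$ lies above $\mathcal I_1$, and with positive probability $\Gamma_i\in\mathcal I_i$ for all $i\ge N$. Given these variables, $(\Gamma_0,\dots,\Gamma_{N-1})$ has a positive density on the ordered region below $\Gamma_N$. So $\Pr(J=0,\Gamma_0\in O)>0$ for every non-empty open $O\subset(0,(1+\eta)\nu)$.

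Now draw $\nu$ at random, giving positive mass to every rational greater than $1/\eta$. The law of $(\Sigma,\Xi)$ then has support exactly $\mathcal K$, and $\Xi<0$ almost surely.

If the support of a Borel probability measure is a compact metric space that is a continuous image of $[0,1]$, then the measure is the image of Lebesgue measure on $[0,1]$ under a continuous map (Bogachev, 2007, §9.7). Take $(\sigma,\xi)$ to be such a map for the law of $(\Sigma,\Xi)$. Then $Z=Y\sim\mathrm{Exp}(1)$. ∎

## References

Allen, S., Koh, J., Segers, J., & Ziegel, J. (2024). Tail calibration of probabilistic forecasts. arXiv:2407.03167.

Arias-Castro, E., Pelletier, B., & Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *Journal of Nonparametric Statistics*, 30.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8.

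Bogachev, V. I. (2007). *Measure Theory*, Vol. II. Springer.

Chavez-Demoulin, V., & Davison, A. C. (2005). Generalized additive modelling of sample extremes. *Journal of the Royal Statistical Society, Series C*, 54.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23.

Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica*, 52.

Davison, A. C., & Smith, R. L. (1990). Models for exceedances over high thresholds. *Journal of the Royal Statistical Society, Series B*, 52.

Delgado, M. A., & Vainora, J. (2022). Conditional distribution specification testing based on data-dependent partitions. arXiv:2210.00624.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, 18.

Hamill, T. M. (2001). Interpretation of rank histograms for verifying ensemble forecasts. *Monthly Weather Review*, 129.

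Ho, N., & Nguyen, X. (2015). Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31.

Lee, D., Huang, X., Hassani, H., & Dobriban, E. (2023). T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*, 24.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Mackay, E., Richards, J., & Jonathan, P. (2026). Diagnostic tools for extreme value regression models. arXiv:2606.02676.

Peng, L., Li, S., & Song, X. (2026). Neyman orthogonalized specification tests for conditional tail index models. arXiv:2611.07219.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics*, 32.

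Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

Zhao, D., Dalmasso, N., Izbicki, R., & Lee, A. B. (2021). Diagnostics for conditional density models and Bayesian inference algorithms. arXiv:2102.10473.
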